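# Learning Unambiguous Stochastic Linear Grammars from Specific Sampling Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina conjectured that stochastic deterministic finite automata become learnable when the learner can ask for random strings matching a pattern. We prove that prefix patterns suffice for a much larger class, the unambiguous stochastic linear grammars, which includes the unambiguous probabilistic transducers. No derivation or alignment is observed, and the target may be any distribution. Up to an additive $\epsilon$, the hypothesis is as close to the target in Hellinger distance as the best such grammar of a given size. The hypothesis is not itself a stochastic grammar, but it can be evaluated and sampled efficiently. The numbers of queries and of real arithmetic operations are polynomial in the grammar size, the alphabet size, the inverse accuracy and confidence parameters, and the length of the longest example. The result extends to unambiguous grammars with a fixed number of turns, with evaluation then up to a normalising constant.

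## 1 Introduction

Under the noisy parity assumption, stochastic deterministic finite automata (SDFA) are hard to learn from examples alone [KMR+94]. De la Higuera and Oncina [dlHO04] proposed *specific sampling queries*, in which the oracle draws a string conditioned on matching a pattern, and conjectured that these would make SDFA learnable. Following [KKMZ23], Liu and Moitra [LM24] proved that prefix patterns suffice for every distribution of small Hankel rank on strings of a given length. This covers finite automata.

The next class is that of linear grammars, which produce a string from both ends, and of transducers, which produce two strings with a hidden alignment. Here the rank can be exponential. Stochastic deterministic linear grammars are identifiable in the limit, without a polynomial bound on the data [dlHO03]. The query algorithm of [NFZ21] needs a teacher who answers questions about trees. For transducers, [BCQ13] recasts the recovery of alignments as rank minimisation. We know of no earlier polynomial learner for unambiguous linear grammars from conditional samples, even when the target belongs to the class.

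We give such a learner, for arbitrary targets and with a hypothesis outside the class. Its main tool is a device that reads a string from both ends, in a linear combination of reading orders. At each step, the dominant singular directions read on the left and the following ones read on the right. This rule does not recover the derivations of a grammar, yet it competes with all small unambiguous linear grammars at once. The rule and its analysis (Theorem 1) are our main contribution.

The other ingredients are borrowed. Successive spectral truncation along a *fixed* order is the tensor train method [Ose11, CPF+10]. Agnostic quantum learners for such models and their tree versions appear in [BBK+24, Theorem B.2] and [CC26]. Squares of weighted automata were used as distributions in [Bai11]. Our sampler adapts the gate-by-gate method of [BGL22], our estimators use the importance sampling of [Tan19], and the simulation of probabilities by prefix samples follows [LM24].

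Section 2 fixes the notations. The reading device is described in section 3 and its approximation property is proved in section 4. Section 5 gives the learning results, first with examples and extended membership queries, then with specific sampling queries, and then for a fixed number of turns. Section 6 lists what remains open.

## 2 Notations and definitions

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string, and $\Sigma^{\le L}$ the set of strings of length at most $L$. For functions, vectors and matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise Euclidean product and norm. The largest singular value of a matrix is $\|X\|_{op}$ and the sum of its singular values is $\|X\|_*$. We shall use
$$|\langle X,X'\rangle|\le\|X\|_{op}\|X'\|_*,\qquad \|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|,\qquad \|JX\|_*\le\|J\|_{op}\|X\|_*.$$
A *contraction* is a matrix $J$ with $\|J\|_{op}\le1$.

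**Definition 1.** *A* stochastic grammar *$G$ has a start symbol and positively weighted rules of the forms $X\to aY$, $X\to Ya$, $X\to YZ$ and $X\to\lambda$. The weight of a derivation tree is the product of the weights of its rules. The total weight of the trees of $x$ is $p_G(x)$, and $p_G$ must be a distribution. The* size *of $G$ is its number of nonterminals. The grammar is*

- unambiguous *if each string has at most one tree;*
- linear *if it has no rule $X\to YZ$;*
- $k$-turn *if each tree uses at most $k$ rules $X\to\lambda$.*

Any unambiguous stochastic context-free grammar can be put in this form, with size linear in its total length. One cuts long rules into short ones and merges each chain of unit rules with the rule that follows it. Linear grammars stay linear, and are 1-turn.

An SDFA is an unambiguous linear grammar. So is a probabilistic transducer in which each *pair* $(u,w)$ has at most one path, once the pair is written $u\#w^R$, with $w^R$ the reversal of $w$. A transition from $p$ to $q$ labelled $(u,w)$ becomes $X_p\to uX_qw^R$, and stopping becomes $X_q\to\#$.

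**Definition 2.** *A* two-head series of width $s$ *is a function $\varphi$ on $\Sigma^{\le L}$ computed as follows by a machine with $s$ states. Each move of a run consumes either the first unread letter (a left move) or the last one (a right move), and enters a state. After $i$ left and $j$ right moves, the run is at* site *$(i,j)$. It ends when no letter remains. Its weight is the product of*

- *an initial weight, depending on the first state;*
- *a weight for each move, depending on its side, its letter and its two states;*
- *a final weight, depending on the last state and site.*

*All weights are nonnegative, and $\varphi(x)$ is the total weight of the runs on $x$.*

If $G$ is unambiguous and linear, of size at most $s$, then $\sqrt{p_G}$ restricted to $\Sigma^{\le L}$ is a two-head series of width $s$: replace each weight by its square root.

Distributions are compared through $d_1(P,Q)=\sum_x|P(x)-Q(x)|$ and the Hellinger distance $d_H(P,Q)=\|\sqrt P-\sqrt Q\|/\sqrt2$. We have
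$$d_H^2(P,Q)=1-\langle\sqrt P,\sqrt Q\rangle,\qquad 2d_H^2\le d_1\le2\sqrt2\,d_H.\tag{1}$$

**Definition 3.** *Let $P$ be the target. An* example *is an independent draw from $P$. An* extended membership query *on $x$ returns $P(x)$. A* specific sampling query *with prefix pattern $w\Sigma^*$ returns an independent draw from $P$ conditioned on $w\Sigma^*$.*

We never submit a pattern of probability zero. As usual for spectral algorithms, time is counted in real arithmetic operations, with square roots, random draws and diagonalisation of symmetric matrices as primitives.

## 3 About reading a string from both ends

One might hope to obtain small rank by permuting the positions, or by arranging them in a binary tree. But every order and every binary tree has a cut with between one and two thirds of the positions on each side, and all such cuts can have large rank.

**Proposition 1.** *For each $n\ge3$ there is an unambiguous linear grammar $G$ of size $O(n^2)$, supported on $\{0,1,c\}^n$, such that $p_G$ and $\sqrt{p_G}$ have rank at least $2^{n/9}$ across every such cut.*

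*Proof.* Draw $t$ uniformly in $\{3,\dots,2n-1\}$. Give each pair of positions $p<q$ with $p+q=t$ a common random bit, and write $c$ elsewhere. For each $t$ this takes $O(n)$ nonterminals. The string determines $t$, as the sum of the first and last positions carrying a bit, so the grammar is unambiguous.

A cut as above separates at least $2n^2/9$ pairs, hence at least $n/9$ pairs with the same sum $t$. Varying the bits of these pairs gives a diagonal submatrix of order at least $2^{n/9}$ with positive diagonal. □

The reading order must therefore depend on the string. Fix $L\ge1$. From now on, a site is a pair $v=(i,j)$ with $i,j\ge0$ and $i+j\le L$. It is *inner* if $i+j<L$. There are at most $N=(L+1)^2$ sites, and we order them by increasing $i+j$, breaking ties arbitrarily.

**Definition 4.** *A* router *with capacities $D\le D'$ has an orthogonal $d_v\times d_v$ matrix at each inner site $v$. The first $D$ rows form $A_v$, the next $D'$ form $B_v$, and the others form $C_v$. Blocks are shorter, or empty, when the rows run out.*

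*The router transforms $f:\Sigma^{\le L}\to\mathbb R$ into* tables *$F_{ij}(z)\in\mathbb R^{d_{ij}}$, indexed by the strings $z$ with $|z|\le L-i-j$. We set $F_{00}=f$ and*
$$F_{ij}(z)=\big(A_{i-1,j}F_{i-1,j}(az)\big)_{a\in\Sigma}\ \oplus\ \big(B_{i,j-1}F_{i,j-1}(zb)\big)_{b\in\Sigma}.\tag{2}$$
*Terms with a negative index are omitted. The dimensions $d_v\le|\Sigma|(D+D')$ are those imposed by (2).*

The two summands in (2) are the *left* and *right parts*, and each has one *block* per letter. Let $F_v^+$ be the matrix whose columns are the $F_v(z)$ with $z\ne\lambda$.

Unrolling (2) gives
$$F_{ij}(z)=\sum_{u\in\Sigma^i,\,w\in\Sigma^j}E_{ij}(u,w)\,f(uzw).\tag{3}$$
Here $E_{00}=1$ and, writing $u=u'a$, $w=bw'$ and $e_a$ for a coordinate vector,
$$E_{ij}(u,w)=\big(A_{i-1,j}E_{i-1,j}(u',w)\otimes e_a\big)\oplus\big(B_{i,j-1}E_{i,j-1}(u,w')\otimes e_b\big).\tag{4}$$
Each vector $E_v(u,w)$ is computable in polynomial time by dynamic programming.

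**Lemma 1.** *The map $U:f\mapsto\big((F_v(\lambda))_v,\ (C_vF_v^+)_{v\text{ inner}}\big)$ is a linear bijective isometry.*

*Proof.* Treat the sites in order. At $v=(i,j)$, the vector $F_v(\lambda)$ is output and every other column is multiplied by an orthogonal matrix. The $A$-coordinates then fill the left part of $F_{i+1,j}$, the $B$-coordinates fill the right part of $F_{i,j+1}$, and the $C$-coordinates are output. Each coordinate goes to exactly one place, and each place is filled exactly once. So $U$ is a product of orthogonal maps and relabellings. □

For a family $m=(m_v)_v$ with $m_v\in\mathbb R^{d_v}$, let $\xi_m=U^{-1}(m,0)$. Then
$$\|\xi_m\|=\|m\|,\qquad\langle f,\xi_m\rangle=\sum_v\langle F_v(\lambda),m_v\rangle.\tag{5}$$
When $m$ is the $b$-th coordinate vector at site $(i,j)$, we call $\xi_m$ a *basic function*. By (3) and (5), it maps $uw$ to $E_{ij}(u,w)_b$ for $|u|=i$ and $|w|=j$, and it vanishes at other lengths.

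**Lemma 2.** *If $\|m\|=1$, then $\xi_m^2$ is a distribution, and one can evaluate $\xi_m$ and sample from $\xi_m^2$ in time polynomial in $L$, $|\Sigma|$ and $D'$. For a basic function at site $v$, only the matrices of earlier sites are needed.*

*Proof.* The tables of $\xi_m$ satisfy $F_v(\lambda)=m_v$ and $C_vF_v^+=0$. Hence, for $z=az'=z''b$,
$$F_{ij}(z)=A_{ij}^T\,[F_{i+1,j}(z')]_{\text{left},a}+B_{ij}^T\,[F_{i,j+1}(z'')]_{\text{right},b}.\tag{6}$$
This computes any $F_v(z)$ by dynamic programming over the factors of $z$. In particular it computes $\xi_m(x)=F_{00}(x)$.

To sample, start at $(v,\lambda)$ with probability $\|m_v\|^2$. From $((i,j),z)$ with $i+j>0$, choose a block of $F_{ij}(z)$ with probability proportional to its squared norm. For the left block $a$, go to $((i-1,j),az)$. For the right block $b$, go to $((i,j-1),zb)$. On reaching site $(0,0)$, return the string.

We claim that $(v,z)$ is visited with probability $\|F_v(z)\|^2$. This holds for $z=\lambda$. Otherwise $(v,z)$ can be entered only through the two blocks in (6), and by induction on $|z|$ their probabilities are their squared norms. These add up to $\|F_v(z)\|^2$, since the rows of $A_v$ and $B_v$ together are orthonormal. At site $(0,0)$ we obtain $\xi_m(x)^2$.

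For a basic function at $(i,j)$, both procedures involve only strings of total length $i+j$, and so only matrices of earlier sites. □

## 4 Polynomial approximation of two-head series

In section 5.3, functions will have a second argument in a finite set $\Theta$. The router then acts on each $f(\cdot,\theta)$ separately, and $F_v^+$ has one column for each pair $(z,\theta)$ with $z\neq\lambda$. For linear grammars, $\Theta$ is a singleton.

**Definition 5.** *A router* fits *$f:\Sigma^{\le L}\times\Theta\to\mathbb R$ if, at every inner site,*
$$\|B_vF_v^+\|_{op}^2\le2/D\qquad\text{and}\qquad\|C_vF_v^+\|_{op}^2\le2/D'.$$

This condition mentions no grammar. It nevertheless ensures that the router contains a substitute for every small two-head series, as far as correlation with $f$ is concerned.

**Theorem 1.** *Let $0<\alpha\le1$ and*
$$D=\lceil16N^2s/\alpha^2\rceil,\qquad D'=\lceil8N^2L^3s|\Sigma|D/\alpha^2\rceil.$$
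*Suppose that a router with these capacities fits $f$. For every two-head series $\varphi$ of width $s$ with $\|\varphi\|\le1$, there is $m$ with $\|m\|\le1$ such that*
$$|\langle f,(\varphi-\xi_m)\otimes\eta\rangle|\le\alpha\quad\text{for all }\eta:\Theta\to\mathbb R\text{ with }\|\eta\|\le1.$$

The idea is as follows. The router's right head can overtake that of a run of $\varphi$ only by moving right at a site which the run visits. The runs through a site occupy just $s$ dimensions there. Erasing $s$ dimensions from what moves right hardly affects $f$, because that part of $f$ has only small singular values. After these erasures, only runs that have not been overtaken remain, and they have small nuclear norm.

*Proof.* For $v=(i,j)$, $u\in\Sigma^i$ and $w\in\Sigma^j$, let $h_{vq}(u,w)$ be the total weight of the partial runs of $\varphi$ that read $u$ on the left and $w$ on the right and reach state $q$.

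*Step 1: a modified router.* We define orthogonal projectors $\Pi_v$ at the inner sites, in order. Let $\tilde E_v$ be given by (4), with each earlier $B_{v'}$ replaced by $(I-\Pi_{v'})B_{v'}$. Let $\Pi_v$ project onto the span of the $s$ vectors
$$B_v\sum_{u,w}h_{vq}(u,w)\,\tilde E_v(u,w),\qquad q=1,\dots,s.$$

The modified router sends only $(I-\Pi_v)B_v\tilde F_v^+$ to the right, and makes $\Pi_vB_v\tilde F_v^+$ an additional output. Its tables $\tilde F_v$ satisfy (3) with $\tilde E_v$ in place of $E_v$. As in Lemma 1, the map $\tilde U$ to all its outputs is an isometry. In particular the matrix with columns $\tilde E_v(u,w)$, which gives the output $\tilde F_v(\lambda)$, is a contraction.

We regard $U$ as having additional outputs equal to zero. The modified router is used only in this proof.

*Step 2: the modification hardly changes the image of $f$.* Introduce the modifications one at a time, from the last site to the first, keeping the projectors fixed. When $v$ is modified, no earlier site has been, so the table arriving at $v$ is the original $F_v$. The modification moves $\Pi_vB_vF_v^+$ to new coordinates, and everything afterwards is the same isometry in both cases. The output therefore changes by a vector of norm
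$$\sqrt2\,\|\Pi_vB_vF_v^+\|\le\sqrt{2s}\,\|B_vF_v^+\|_{op}\le2\sqrt{s/D}.$$
Summing over the sites,
$$\|Uf-\tilde Uf\|\le2N\sqrt{s/D}\le\alpha/2.\tag{7}$$

*Step 3: overtaken runs are erased.* We claim that for every site $(i,j)$, every $l<j$, every state $q$ and every $w_1\in\Sigma^{j-l}$,
$$\sum_{u\in\Sigma^i,\,w_0\in\Sigma^l}h_{ilq}(u,w_0)\,\tilde E_{ij}(u,w_1w_0)=0.\tag{8}$$
We use induction on $i+j$, there being nothing to prove when $j=0$.

Write $w_1=bw_1'$. The right part of the sum in (8) is zero outside block $b$, where it equals
$$(I-\Pi_{i,j-1})B_{i,j-1}\sum_{u,w_0}h_{ilq}(u,w_0)\,\tilde E_{i,j-1}(u,w_1'w_0).$$
If $l<j-1$, this vanishes by induction. If $l=j-1$, it vanishes by the definition of $\Pi_{i,j-1}$.

If $i\ge1$, block $a$ of the left part is
$$A_{i-1,j}\sum_{u',w_0}h_{ilq}(u'a,w_0)\,\tilde E_{i-1,j}(u',w_1w_0).$$
Cut each partial run just before its last left move. This gives
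$$h_{ilq}(u'a,w_0)=\sum_{l'\le l}\sum_p h_{i-1,l',p}(u',w_3)\,c_{l'p}(w_2),\qquad w_0=w_2w_3,\quad|w_3|=l',$$
where the coefficients $c_{l'p}(w_2)$ depend on neither $u'$ nor $w_3$. For fixed $l'$, $p$ and $w_2$, the sum over $u'$ and $w_3$ vanishes by (8) at site $(i-1,j)$, applied with $w_1w_2$ in place of $w_1$. This proves (8).

*Step 4: the other runs have small nuclear norm.* Let $\tilde\Phi_v$ be the tables of $\varphi$ in the modified router. We show that at each inner site $v=(i,j)$,
$$\|\tilde\Phi_v^+\|_*\le\Lambda:=L\sqrt{Ls|\Sigma|D}.\tag{9}$$

A run on a string longer than $i+j$ does exactly one of two things. Either it visits some $(i',j)$ with $i'\le i$, or it makes a left move from some $(i,l)$ with $l<j$. On these strings write $\varphi=\varphi'+\varphi''$ accordingly. The weights are nonnegative, so $\|\varphi'\|\le1$.

Cutting the runs of the second kind at $(i,l)$ gives, for $|u|=i$, $|w|=j$ and suitable functions $g_{lq}$,
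$$\varphi''(uzw)=\sum_{l<j}\sum_qh_{ilq}(u,w_0)\,g_{lq}(zw_1),\qquad w=w_1w_0,\quad|w_0|=l.$$
By (3) and (8), $\varphi''$ contributes nothing to $\tilde\Phi_v^+$.

Cut each run of the first kind at its first visit to a site $(i',j)$. Given $i'$ and the state at the cut, the weight of the first piece depends only on $(u,w)$, and that of the second only on $(u,z)$. So for each fixed $u$, the matrix $(w,z)\mapsto\varphi'(uzw)$ has rank at most $(i+1)s\le Ls$.

Now unroll the modified recurrence (4) through its right parts:
$$\tilde E_{ij}(u,w)=\sum_{l=0}^jJ_l\big(T_l(u,w_0)\otimes e_{w_1}\big),\qquad w=w_1w_0,\quad|w_0|=l.$$
Here $T_l(u,w_0)$ is the left part of $\tilde E_{il}(u,w_0)$. When $i=0$, we take $T_0=1$ and omit the other terms. The matrix $J_l$ is a product of coordinate embeddings and of matrices $(I-\Pi)B$ tensored with identities, so it is a contraction. The matrix with columns $T_l(u,w_0)$ is a contraction with at most $|\Sigma|D$ rows, so
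$$\sum_{u,w_0}\|T_l(u,w_0)\|^2\le|\Sigma|D.$$

Let $M_{u,w_0}$ be the matrix $(w_1,z)\mapsto\varphi'(uzw_1w_0)$, with $z\ne\lambda$. Its rank is at most $Ls$, and for each $l$ we have $\sum_{u,w_0}\|M_{u,w_0}\|^2\le1$. Moreover,
$$\tilde\Phi_v^+=\sum_{l=0}^jJ_l\sum_{u,w_0}T_l(u,w_0)\otimes M_{u,w_0}.$$
By the Cauchy–Schwarz inequality,
$$\|\tilde\Phi_v^+\|_*\le\sum_{l=0}^j\sum_{u,w_0}\|T_l(u,w_0)\|\sqrt{Ls}\,\|M_{u,w_0}\|\le(j+1)\sqrt{Ls|\Sigma|D}.$$
Since $j+1\le L$, this proves (9).

*Step 5: conclusion.* Put $m_v=\tilde\Phi_v(\lambda)$. Since $\tilde U$ is an isometry, $\|m\|\le1$ and
$$\langle f,\varphi\otimes\eta\rangle=\langle\tilde Uf,\tilde U\varphi\otimes\eta\rangle.$$
By (7), this is within $\alpha/2$ of $\langle Uf,\tilde U\varphi\otimes\eta\rangle$. By (5), the latter equals
$$\langle f,\xi_m\otimes\eta\rangle+\sum_{v\text{ inner}}\langle C_vF_v^+,\ C_v\tilde\Phi_v^+\otimes\eta^T\rangle,$$
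where $\xi_m$ is taken in the *original* router. By Definition 5 and (9), the last sum has absolute value at most $N\Lambda\sqrt{2/D'}\le\alpha/2$. □

## 5 Polynomial learning with queries

It remains to construct a fitting router. Say that we have *$\kappa$-access* to $f$ if we can evaluate $f$, and can both evaluate and sample a distribution $\nu$ with $f^2\le\kappa\nu$. The distribution $\nu$ may live on a larger set, on which $f$ is extended by zero.

**Lemma 3.** *Suppose that $\|f\|\le1$ and that we have $\kappa$-access to $f$.*

1. *For any $\omega$ that we can evaluate, with $\|\omega\|\le1$, we can estimate $\langle f,\omega\rangle$ within $\gamma$, with probability at least $1-\delta$, from $\lceil\kappa/(\gamma^2\delta)\rceil$ draws.*
2. *With probability at least $1-\delta$, we can construct a router with capacities $D\le D'$ that fits $f$, in time polynomial in $L$, $|\Sigma|$, $D'$, $\kappa$ and $1/\delta$.*

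*Proof.* Under $\nu$, the variable $f\omega/\nu$ has mean $\langle f,\omega\rangle$ and second moment at most $\kappa$. Chebyshev's inequality gives the first claim.

For the second, treat the inner sites in order. At $v=(i,j)$, the matrix $\rho=F_v^+(F_v^+)^T$ is determined by the earlier choices. Its trace is at most 1, since the steps in Lemma 1 preserve the norm. We estimate its entry $\rho_{ab}$ as follows.

Draw $(x,\theta)$ from $\nu$. Unless $i+j<|x|\le L$, put $W=0$. Otherwise write $x=uzw$ with $|u|=i$ and $|w|=j$. Using Lemma 2, draw $(u',w')$ independently with probability $E_v(u',w')_b^2$, and put
$$W=\frac{f(x,\theta)\,E_v(u,w)_a}{\nu(x,\theta)}\cdot\frac{f(u'zw',\theta)}{E_v(u',w')_b}.$$
By (3), $W$ has mean $\rho_{ab}$. As basic functions have norm 1, its second moment is at most
$$\kappa\sum_{u,w}E_v(u,w)_a^2\sum_{u',z,w',\theta}f(u'zw',\theta)^2\le\kappa.$$

So polynomially many draws give every entry within $1/(2D'd_v)$, with probability at least $1-\delta/N$. After symmetrising, we have $\hat\rho$ with $\|\hat\rho-\rho\|_{op}\le1/(2D')$.

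Take as rows at $v$ an orthonormal basis of eigenvectors of $\hat\rho$, by decreasing eigenvalue. The $(t+1)$-th eigenvalue of $\rho$ is at most $1/t$, so that of $\hat\rho$ is at most $1/t+1/(2D')$. On unit vectors spanned by the rows after the $t$-th, the quadratic form of $\rho$ is therefore at most $1/t+1/D'$. Taking $t=D$ and $t=D+D'$ gives Definition 5. □

We also need a length bound. If $L$ is at least the length of the longest of $\lceil\tau^{-1}\ln(1/\delta)\rceil$ examples, then $P(|x|>L)\le\tau$ with probability at least $1-\delta$. Indeed, each example reaches the least valid bound with probability at least $\tau$.

### 5.1 Examples and extended membership queries

**Theorem 2.** *There is an algorithm which, given $s$, $\epsilon,\delta\in(0,1)$, and examples and extended membership queries for an arbitrary distribution $P$ on $\Sigma^*$, returns a distribution $Q$ such that, with probability at least $1-\delta$,*
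$$d_H(P,Q)\le d_H(P,p_G)+\epsilon$$
*for every unambiguous linear stochastic grammar $G$ of size at most $s$. Its time is polynomial in $s$, $|\Sigma|$, $1/\epsilon$, $1/\delta$ and the length of the longest example. The distribution $Q$ can be evaluated and sampled in polynomial time without further queries.*

*Proof.* Let $\alpha=\epsilon^2/4$. The algorithm has three randomised stages, each run with failure probability $\delta/3$.

1. Choose $L\ge1$ with $P(|x|>L)\le\alpha^2$. Let $f$ be $\sqrt P$ restricted to $\Sigma^{\le L}$. The oracles give 1-access to $f$.
2. Construct a router that fits $f$, with the capacities of Theorem 1.
3. Estimate $\mu=(F_v(\lambda))_v$ by $\hat\mu$ with $\|\hat\mu-\mu\|\le\alpha$. Lemma 3 applies, since each coordinate of $\mu$ is the product of $f$ with a basic function.

Let $\hat m=\hat\mu/\|\hat\mu\|$, or any unit vector if $\hat\mu=0$. Return $Q=\xi_{\hat m}^2$, which can be evaluated and sampled by Lemma 2.

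Let $\varphi$ be $\sqrt{p_G}$ restricted to $\Sigma^{\le L}$. By the Cauchy–Schwarz inequality, longer strings contribute at most $\alpha$ to $\langle\sqrt P,\sqrt{p_G}\rangle$. Theorem 1 and (5) give $\|\mu\|\ge\langle f,\varphi\rangle-\alpha$. Therefore
$$\langle\sqrt P,\sqrt Q\rangle\ge\langle f,\xi_{\hat m}\rangle=\langle\mu,\hat m\rangle\ge\|\mu\|-2\alpha\ge\langle\sqrt P,\sqrt{p_G}\rangle-4\alpha.$$
By (1), $d_H^2(P,Q)\le d_H^2(P,p_G)+\epsilon^2$. □

### 5.2 Specific sampling queries

Theorem 2 allows any target, so we may apply it to a nearby distribution whose probabilities we know exactly.

**Theorem 3.** *Theorem 2 also holds when the only access to $P$ is by specific sampling queries with prefix patterns.*

*Proof.* The pattern $\Sigma^*$ supplies examples. Use them to choose $L\ge1$ with $P(|x|>L)\le\epsilon^2/32$, with failure probability $\delta/3$. Let $P_L$ be the law of an example cut after $L$ letters. Then $d_1(P,P_L)\le\epsilon^2/16$.

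For $|w|<L$ and $P(w\Sigma^*)>0$, let $\pi_w$ be the conditional law of what follows $w$: a letter or the end of the string. Let $\hat\pi_w$ be its empirical law from $n_0$ queries on $w\Sigma^*$. Let $\hat P$ generate a string using the $\hat\pi_w$, stopping at length $L$ at the latest.

Couple the generators of $P_L$ and $\hat P$ optimally at each common prefix. Both reach $w$ with probability at most $P(w\Sigma^*)$, so
$$d_1(P_L,\hat P)\le\sum_{|w|<L}P(w\Sigma^*)\,d_1(\pi_w,\hat\pi_w).$$
The right side has expectation at most $L\sqrt{(|\Sigma|+1)/n_0}$. By Markov's inequality, a polynomial $n_0$ makes it at most $\epsilon^2/16$, with failure probability $\delta/3$. Then $d_H(P,\hat P)\le\epsilon/4$ by (1).

We compute each $\hat\pi_w$ only when it is first needed, and store it. An example or an extended membership query for $\hat P$ then costs at most $Ln_0$ queries. When evaluating $\hat P(x)$ we stop at the first zero factor, so no pattern of probability zero is submitted.

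Run Theorem 2 on $\hat P$ with parameters $\epsilon/2$ and $\delta/3$. The triangle inequality gives
$$d_H(P,Q)\le d_H(P,p_G)+2d_H(P,\hat P)+\epsilon/2\le d_H(P,p_G)+\epsilon.\qquad\square$$

Taking $P=p_G$ and using (1), we obtain:

**Corollary 1.** *Unambiguous stochastic linear grammars are polynomially PAC-learnable for the distance $d_1$ from specific sampling queries with prefix patterns, with hypotheses of the form $\xi_m^2$. This includes SDFA, and unambiguous probabilistic transducers with pairs written $u\#w^R$.*

### 5.3 Grammars with a fixed number of turns

A tree with few turns consists of few linear pieces. We approximate each piece with Theorem 1 and combine the results by matching pursuit [MZ93].

**Theorem 4.** *For each fixed $k$, Theorems 2 and 3 hold for unambiguous $k$-turn grammars, with the following changes. The degree of the polynomials depends on $k$. The hypothesis is sampled in expected polynomial time, and is evaluated up to its normalising constant.*

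*Proof.* The simulation in Theorem 3 applies unchanged, so assume examples and extended membership queries. Let $\alpha=\epsilon^4/16$, and define $L$, $f$ and $\varphi$ from $\alpha$ as in Theorem 2. We make polynomially many calls to Lemma 3. We share the failure probability among them and assume that all succeed.

*Decomposition.* Cutting a tree at its rules $X\to YZ$ leaves at most $2k-1$ linear pieces. The *skeleton* of the tree records how these pieces are arranged. For each piece, it also records the first and last nonterminals and the numbers of letters emitted on each side. There are at most $S=(2s(L+1))^{4k}$ skeletons for strings of length at most $L$, and they can be listed without knowing $G$.

A skeleton $\sigma$ fixes the length of the string and divides its positions into one *group* per piece. By unambiguity, $\varphi=\sum_\sigma\varphi_\sigma$ with disjoint supports. Hence $\sum_\sigma\|\varphi_\sigma\|\le\sqrt S$.

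Given $\sigma$, the pieces are chosen independently. So each nonzero $\varphi_\sigma/\|\varphi_\sigma\|$ is a product $\bigotimes_t\varphi_t$, where $\varphi_t$ is a two-head series of width $s$ and norm 1 on the letters of group $t$. Its final weights enforce the prescribed last state and site.

*Finding a correlated function.* Suppose that $\|r\|\le1$ and that we have $\kappa$-access to $r$. Put $\beta=\alpha/\sqrt S$. For each skeleton and each of its groups, restrict $r$ to the skeleton's length. View the letters in the group as the string, and the other letters as $\theta$. Construct a router that fits this function, with the capacities of Theorem 1 for accuracy $\beta/(4k)$.

Each router has at most $\Delta=N|\Sigma|(D+D')$ basic functions. An *atom* is a product of basic functions of the appropriate lengths, one for each group of a skeleton. There are at most $\Delta^{2k}$ atoms per skeleton. Each has norm 1 and can be evaluated, and its square can be sampled. Put $\gamma=\beta/(2\Delta^k)$. We claim that
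$$\langle r,\varphi\rangle\ge\alpha\ \Longrightarrow\ |\langle r,\omega\rangle|\ge\gamma\text{ for some atom }\omega.\tag{10}$$

Indeed, some skeleton has $\langle r,\bigotimes_t\varphi_t\rangle\ge\beta$. Replace the factors one at a time by their substitutes from Theorem 1, taking as $\eta$ the product of the other current factors. Components of a substitute at other lengths may be dropped, as they do not affect the inner product. Each replacement loses at most $\beta/(4k)$, so the final product has correlation at least $\beta/2$ with $r$. It is a combination of at most $\Delta^{2k}$ atoms whose coefficient vector has norm at most 1. This gives (10).

*Iteration.* Start with $\xi=0$. In each round put $r=f-\xi$ and construct the atoms for $r$. The candidates are the atoms, their opposites, and $-\xi/2$. Estimate $\langle r,\omega\rangle$ within $\gamma/4$ for each candidate $\omega$. If some estimate is at least $3\gamma/4$, add $\gamma\omega/2$ to $\xi$ for one such $\omega$. Otherwise stop.

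As long as $\|r\|\le1$, we have $\|\xi\|\le2$, so all candidates have norm at most 1. An update then decreases $\|r\|^2$ by at least $\gamma^2/4$. Thus $\|r\|\le1$ throughout, and there are at most $4/\gamma^2$ updates.

The candidate $-\xi/2$ only shrinks coefficients. At all times, therefore, $\xi=\sum_{t=1}^Tc_t\omega_t$ for atoms $\omega_t$, with $T\le4/\gamma^2$ and $\sum_tc_t^2\le1$. It follows that, pointwise,
$$\xi^2\le\sum_t\omega_t^2,\qquad r^2\le2\Big(P+\sum_t\omega_t^2\Big).$$
The uniform mixture of $P$ and the $\omega_t^2$ thus gives the required access to $r$, with $\kappa=2(T+1)$. For fixed $k$, all these quantities are polynomial.

*Accuracy.* On stopping, $\langle r,\varphi\rangle<\alpha$ by (10), and $-\langle r,\xi\rangle<2\gamma\le\alpha$. Let $c=\langle f,\varphi\rangle\in[0,1]$. Then $\|f-c\varphi\|^2\le1-c^2$, and
$$\|r\|^2=\langle r,f-c\varphi\rangle+c\langle r,\varphi\rangle-\langle r,\xi\rangle\le\tfrac12\|r\|^2+\tfrac12(1-c^2)+2\alpha.$$
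Since $\|f\|^2\ge1-\alpha$, we get $\|f\|^2-\|r\|^2\ge c^2-5\alpha$.

If no update was made, then $c^2\le5\alpha$ and we return the point mass at $\lambda$. Otherwise we return $Q=\xi^2/\|\xi\|^2$, and use $\langle f,\xi\rangle^2/\|\xi\|^2\ge\|f\|^2-\|r\|^2$. In both cases,
$$\langle\sqrt P,\sqrt Q\rangle\ge c-\sqrt{5\alpha}\ge\langle\sqrt P,\sqrt{p_G}\rangle-\alpha-\sqrt{5\alpha}\ge\langle\sqrt P,\sqrt{p_G}\rangle-\epsilon^2,$$
which gives the required bound by (1).

*Sampling.* Choose $t$ uniformly, draw $x$ from $\omega_t^2$, and accept it with probability $\xi(x)^2/\sum_{t'}\omega_{t'}(x)^2$. Accepted strings have law $Q$, and a trial succeeds with probability $\|\xi\|^2/T$. After at least one update, $\|\xi\|\ge\|f\|-\|r\|\ge\gamma^2/8$, so the expected number of trials is polynomial. □

## 6 Open questions and conclusions

Three restrictions remain, and we have not been able to remove them.

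- **Ambiguity.** Theorem 1 allows many runs on one string, but the square root of an ambiguous distribution need not be a small two-head series. Our learning guarantees therefore do not cover general pair hidden Markov models.
- **Unboundedly many turns.** The exponent in Theorem 4 grows with $k$. We do not know whether all unambiguous stochastic context-free grammars can be learned in polynomial time from these queries.
- **The form of the hypothesis.** Routers use signed weights, and their size is a polynomial of large degree. We do not know whether a stochastic linear grammar can be returned in polynomial time.

The queries proposed in [dlHO04] for deterministic automata suffice for unambiguous grammars with any fixed number of turns, even when the target is only approximately of this kind. These distributions can have exponential rank under every fixed reading order, and the learner handles them without recovering their derivations.
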